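\documentclass[a4paper,10pt]{article}

\usepackage[a4paper, total={6in, 10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pset}{\mathbb{P}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Acl}{A_{\mathrm{CL}}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\trace}{trace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{A Short Proof of Direct Data-Driven State-Feedback Synthesis\\ for Linear Parameter-Varying Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Verhoek, T\'oth and Abbas showed that, for a \emph{linear parameter-varying} (LPV) system with affine scheduling dependence, any solution of a certain semi-definite program built from noise-free input-scheduling-state data gives a stabilizing state feedback. We prove this theorem by applying the constraints of the program to one state transition. The equality constraint returns the next state, and the slacks of two matrix inequalities add up to the decrease of a quadratic Lyapunov function. The proof uses no auxiliary lemma, gives an explicit exponential rate, and does not need the rank condition that the original statement places on the data. The same substitution proves the quadratic cost, generalized $\mc H_2$ and $\ell_2$-gain bounds of the corresponding performance programs. It also proves stabilization from noisy state data, given a compact scheduling set and a signal-to-noise bound.
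\end{abstract}

\section{Introduction}\label{s:intro}

Many nonlinear and time-varying plants can be described by \emph{linear parameter-varying} (LPV) models, whose coefficients depend on a measured \emph{scheduling signal}~\cite{Toth}. Such models are costly to obtain, so it is attractive to compute a controller directly from measurements. A design of this kind needs a proof that the solver's output stabilizes the unknown plant. The shorter that proof is, the easier it is to see which properties of the data matter.

For \emph{linear time-invariant} (LTI) systems, De Persis and Tesi~\cite{DT} built on the Fundamental Lemma~\cite{WRMM} to express stabilization as a \emph{linear matrix inequality} (LMI) in the data. Van Waarde et al.~\cite[Thms.~16, 17]{WETC} showed that this LMI is valid without persistency of excitation. Related observations appear in~\cite{DRT} for a class of nonlinear systems and in~\cite{MSM} for safe gain scheduling. LPV designs that cover all plants consistent with disturbed data are given in~\cite{MS,VEDT}.

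Verhoek, T\'oth and Abbas~\cite{VTA} treat the case in which the state matrix, the input matrix and the feedback gain are all affine in the scheduling, so that the closed loop depends on it quadratically. Their main result, the stabilizing synthesis theorem~\cite[Thm.~3]{VTA}, is reached in four stages:
\begin{enumerate}[label=\roman*),itemsep=0pt]
\item The closed loop is expanded as a matrix polynomial and represented through a right inverse of the data matrix, which is assumed to have full row rank.
\item This representation is inserted into a model-based Lyapunov lemma, proved by a Schur complement.
\item After a change of variables, the resulting inequality is put in linear fractional form and passed to the full-block $\mc S$-procedure~\cite{Scherer}. This gives an analysis theorem.
\item A second change of variables turns analysis into synthesis.
\end{enumerate}
The later extension~\cite{Ma} to disturbed and event-triggered systems takes the same route, with Petersen's lemma added. We know of no shorter published proof.

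These stages explain how to find the program. To prove that it works, it is enough to start from a feasible point and follow the state for one time step. The contributions of this note are:
\begin{enumerate}[label={C\arabic*:},ref={C\arabic*},align=left,leftmargin=*]
\item\label{C:main} A self-contained proof of~\cite[Thm.~3]{VTA} by two substitutions, for the same program and the same gains, with no rank condition and with an explicit decay rate;
\item\label{C:perf} Proofs, by the same substitutions, of the performance bounds in~\cite[Thms.~4--6]{VTA}. For the quadratic cost we prove a guaranteed bound, and not optimality (see Remark~\ref{rem:opt});
\item\label{C:noise} A proof of the same kind for the noisy-data result~\cite[Thm.~7]{VTA}, under its compactness and signal-to-noise assumptions.
\end{enumerate}
The individual devices are known. Multiplying the data equation by a decision variable, without a rank condition, is done in~\cite[Eq.~(18)]{WETC} and~\cite[Lem.~1]{DRT}. Evaluating a multiplier inequality on the graph of the scheduling block is the idea behind the easy direction of the $\mc S$-procedure, and the concavity argument for vertices is standard~\cite{Scherer}. Our test vector is the minimizer that underlies a Schur complement. What we add is their combination on a single transition, which makes the intermediate results of stages i)--iv) unnecessary.

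Section~\ref{s:setting} fixes the setting. Section~\ref{s:stab} states the program and contains the whole of~\ref{C:main}. Sections~\ref{s:perf} and~\ref{s:noise} give~\ref{C:perf} and~\ref{C:noise}. An example with rank-deficient data follows in Section~\ref{s:example}, and Section~\ref{s:conclusion} concludes.

\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, $\col$ for vertical stacking, $1_s\in\R^s$ for the vector of ones, and $(*)$ for a term fixed by symmetry. Given a scheduling value $p\in\R^s$, the \emph{lift} of a vector $v$ of any dimension is $\hat v=\col(v,\,p\otimes v)$. Kronecker products are handled with the rule
\begin{equation}\label{eq:kron}
(I_s\otimes M)(p\otimes v)=p\otimes Mv .
\end{equation}

\section{Problem setting}\label{s:setting}

The plant has state $x_k\in\R^n$, input $u_k\in\R^m$ and scheduling $p_k\in\Pset$, where $\Pset\subset\R^s$ is nonempty. It evolves as $x_{k+1}=A(p_k)x_k+B(p_k)u_k$, with $A(p)=A_0+\sum_{i=1}^s p_iA_i$ and $B(p)=B_0+\sum_{i=1}^s p_iB_i$. Collecting the unknown coefficients in $\Theta=[A_0\ \cdots\ A_s\ \ B_0\ \cdots\ B_s]$ gives
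\begin{equation}\label{eq:plant}
A(p)x+B(p)u=\Theta\col(\hat x,\hat u).
\end{equation}
An experiment supplies $T$ transitions. Let $\mc G$ and $X_+$ be the matrices whose $k$-th columns, $k=1,\dots,T$, are $\col(x^{\rm d}_k,\,p^{\rm d}_k\otimes x^{\rm d}_k,\,u^{\rm d}_k,\,p^{\rm d}_k\otimes u^{\rm d}_k)$ and $x^{\rm d}_{k+1}$, respectively. Except in Section~\ref{s:noise}, the data are noise-free, so that
\begin{equation}\label{eq:data}
X_+=\Theta\,\mc G .
\end{equation}
The feedback is $u_k=K(p_k)x_k$ with $K(p)=K_0+\bar K(p\otimes I_n)$, and the closed loop is
\begin{equation}\label{eq:cl}
x_{k+1}=\Acl(p_k)x_k,\qquad \Acl(p)=A(p)+B(p)K(p).
\end{equation}
We call~\eqref{eq:cl} \emph{exponentially stable} if there are $c>0$ and $\mu\in(0,1)$ such that $|x_k|\le c\mu^k|x_0|$ for all $k\ge0$, all $x_0$ and all scheduling sequences in $\Pset$.

\subsubsection*{Problem statement}
Using only~\eqref{eq:plant} and~\eqref{eq:data}, show that every feasible point of the synthesis program of~\cite{VTA} makes~\eqref{eq:cl} exponentially stable.

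\section{Data-driven stabilizing synthesis}\label{s:stab}

\subsection{The synthesis conditions}

We recall the program of~\cite[Thm.~3]{VTA}. Its variables are an $n\times n$ matrix $P\succ0$, matrices $Y_0\in\R^{m\times n}$, $\bar Y\in\R^{m\times ns}$, $\mc F\in\R^{T\times n(1+s+s^2)}$ and $F_Q\in\R^{T(1+s)\times n(1+s)}$, and a symmetric multiplier $\Xi$ with four blocks $\Xi_{ij}$ of size $2ns\times2ns$. The matrices $\mc F$ and $F_Q$ describe the same polynomial in~$p$:\footnote{In~\cite{VTA} one also has $\mc F=\mc V(I\otimes P)$. Since $P$ is invertible, this defines $\mc V$ and imposes no constraint.}
\begin{equation}\label{eq:F}
F(p):=\mc F\begin{bmatrix}I_n\\ p\otimes I_n\\ p\otimes p\otimes I_n\end{bmatrix}
=\begin{bmatrix}I_T\\ p\otimes I_T\end{bmatrix}^{\!\top}F_Q\begin{bmatrix}I_n\\ p\otimes I_n\end{bmatrix}.
\end{equation}
The equality constraint is
\begin{equation}\label{eq:E}
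\begin{bmatrix}P&0&0\\0&I_s\otimes P&0\\Y_0&\bar Y&0\\0&I_s\otimes Y_0&I_s\otimes\bar Y\end{bmatrix}=\mc G\mc F .
\end{equation}
With $P_0=\blkdiag(P,0_{ns\times ns})$, $\mc X_+=\blkdiag(X_+,I_s\otimes X_+)$ and $\Delta(p)=\diag(p)\otimes I_{2n}$, put
\begin{equation}\label{eq:W}
W=\begin{bmatrix}P_0&\mc X_+F_Q\\(*)^\top&P_0\end{bmatrix},\quad
L_{12}=1_s\otimes I_{2n},\quad
\begin{bmatrix}L_{21}&L_{22}\end{bmatrix}=
\begin{bmatrix}0&[I_n\ \,0]\\ I_s\otimes[I_n\ \,0]&0\\ 0&[0\ \,I_n]\\ I_s\otimes[0\ \,I_n]&0\end{bmatrix}.
\end{equation}
The inequality constraints are
\begin{subequations}\label{eq:LMI}
\begin{align}
N&:=(*)^\top W\begin{bmatrix}L_{21}&L_{22}\end{bmatrix}-(*)^\top\,\Xi\begin{bmatrix}0&L_{12}\\I&0\end{bmatrix}\succ0,\label{eq:N}\\
\Pi(p)&:=(*)^\top\,\Xi\begin{bmatrix}I\\\Delta(p)\end{bmatrix}\succeq0\qquad\text{for all }p\in\Pset.\label{eq:Pi}
\end{align}
\end{subequations}
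Finally, the gains are
\begin{equation}\label{eq:K}
K_0=Y_0P^{-1},\qquad \bar K=\bar Y(I_s\otimes P)^{-1}.
\end{equation}

\subsection{Stability of the closed loop}

\begin{theorem}[Stabilizing synthesis from data]\label{th:main}
Let the data satisfy~\eqref{eq:data}, and let $P\succ0$, $Y_0$, $\bar Y$, $\mc F$, $F_Q$, $\Xi$ satisfy~\eqref{eq:F}--\eqref{eq:LMI}. Then the gains~\eqref{eq:K} make~\eqref{eq:cl} exponentially stable. More precisely, with $V(x)=x^\top P^{-1}x$ and $\eta=\lambda_{\min}(N)>0$,
\begin{equation}\label{eq:rate}
V(\Acl(p)x)\le\Big(1-\frac{\eta}{\lambda_{\max}(P)}\Big)V(x)\qquad\text{for all }x\in\R^n,\ p\in\Pset.
\end{equation}
If $\Pset$ is a polytope and $\Xi_{22}\preceq0$, it suffices to impose~\eqref{eq:Pi} at the vertices of $\Pset$.
\end{theorem}

\begin{proof}
Fix $p\in\Pset$ and $x\in\R^n$, and put $u=K(p)x$, $x_+=\Acl(p)x$ and $b=P^{-1}x$.

\emph{Step 1: the equality gives the next state.} By~\eqref{eq:K}, $u=Y_0b+\bar Y(p\otimes b)$. Apply both sides of~\eqref{eq:E} to $\col(b,\,p\otimes b,\,p\otimes p\otimes b)$. By~\eqref{eq:kron}, the four block rows on the left become $x$, $p\otimes x$, $u$ and $p\otimes u$, while the right side becomes $\mc GF(p)b$. Multiplying by $\Theta$ and using~\eqref{eq:plant} and~\eqref{eq:data} gives
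\begin{equation}\label{eq:next}
X_+F(p)b=\Acl(p)x .
\end{equation}

\emph{Step 2: the inequalities give the decrease.} For $a\in\R^n$, put $v=\col(a,b)$, $q=1_s\otimes v$ and $\zeta=\col(p\otimes v,\,v)$. The two outer factors in~\eqref{eq:N} map $\zeta$ to $\col(\hat a,\hat b)$ and to $\col(q,\Delta(p)q)$. Hence
\begin{equation}\label{eq:slack}
(*)^\top W\col(\hat a,\hat b)=\zeta^\top N\zeta+q^\top\Pi(p)q\ \ge\ \eta|v|^2 .
\end{equation}
Since $\mc X_+^\top\hat a$ is the lift of $X_+^\top a$, equations~\eqref{eq:F} and~\eqref{eq:next} give $\hat a^\top\mc X_+F_Q\hat b=a^\top X_+F(p)b=a^\top x_+$. The left side of~\eqref{eq:slack} is therefore $a^\top Pa+2a^\top x_++b^\top Pb$. For $a=-P^{-1}x_+$ it equals $V(x)-V(x_+)$, so
\[
V(x)-V(x_+)\ \ge\ \eta|b|^2\ \ge\ \eta\,V(x)/\lambda_{\max}(P).
\]
This is~\eqref{eq:rate}, and iterating it gives exponential stability.

If $\Xi_{22}\preceq0$, then $q^\top\Pi(p)q$ is concave in $p$ for every fixed $q\in\R^{2ns}$, because $\Delta(p)$ is linear in $p$. If it is nonnegative at the vertices of a polytope, it is thus nonnegative on the whole polytope.
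\end{proof}

Theorem~\ref{th:main} contains~\cite[Thm.~3]{VTA}, where in addition $\mc G$ has full row rank, $\Pset$ is compact and convex, and $\Xi_{22}\prec0$.

\begin{remark}[Representation and analysis results]
The two theorems on which the original proof rests are special cases of the above. For a given controller, the choice $Y_0=K_0P$, $\bar Y=\bar K(I_s\otimes P)$ turns Theorem~\ref{th:main} into the analysis result~\cite[Thm.~2]{VTA}. Step~1 with $P=I_n$ is the closed-loop representation~\cite[Thm.~1]{VTA}.
\end{remark}

\begin{remark}[Role of the rank condition]
Full row rank of $\mc G$ ensures that~\eqref{eq:E} can be solved for $\mc F$ whatever $P$, $Y_0$ and $\bar Y$ are. It thus helps feasibility, but a feasible point is valid without it. The resulting controller stabilizes every plant whose coefficients $\Theta$ satisfy~\eqref{eq:data}, as in the LTI case~\cite{WETC}.
\end{remark}

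\section{Synthesis with performance objectives}\label{s:perf}

Following~\cite{VTA}, fix weights $Q\succeq0$ and $R\succ0$, and consider
\begin{equation}\label{eq:gen}
x_{k+1}=\Acl(p_k)x_k+w_k,\qquad z_k=\col(Q^{\frac12}x_k,\,R^{\frac12}u_k),\qquad u_k=K(p_k)x_k .
\end{equation}
Throughout this section we assume~\eqref{eq:data}, $P\succ0$, \eqref{eq:F} and~\eqref{eq:E}, and take the gains~\eqref{eq:K}. In the proofs $b=P^{-1}x$, and $x_+=\Acl(p)x+w$ is the next state. With $\mc Y=[Y_0\ \,\bar Y]$ and $\mc C=\col([Q^{\frac12}P\ \,0],\,R^{\frac12}\mc Y)$, Step~1 gives $\mc Y\hat b=u$, and so $\mc C\hat b=z$.

The performance programs use~\eqref{eq:LMI} with a different $W$. When $W$ has $r$ extra rows and columns, $L_{12}$, $L_{21}$ and $L_{22}$ are replaced by $[L_{12}\ \,0]$, $\col(L_{21},0)$ and $\blkdiag(L_{22},I_r)$. Appending $c\in\R^r$ to $\zeta$ in Step~2, and exchanging the names $a$ and $b$, then gives
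\begin{equation}\label{eq:slack2}
(*)^\top W\col(\hat b,\hat a,c)\ge\eta\,(|a|^2+|b|^2+|c|^2),\qquad \eta=\lambda_{\min}(N)>0.
\end{equation}
The reduction to vertices applies unchanged. The one additional scheduling-dependent constraint, in~\eqref{eq:H2}, is affine in $p$.

\subsection{Quadratic cost}

\begin{proposition}[Guaranteed quadratic cost]\label{pr:qp}
Suppose that~\eqref{eq:LMI} holds with
\[
W=\begin{bmatrix}P_0&(*)^\top&(*)^\top\\\mc X_+F_Q&P_0&0\\\mc C&0&I_{n+m}\end{bmatrix}.
\]
Then~\eqref{eq:cl} is exponentially stable, and its trajectories satisfy $\sum_{k\ge0}(x_k^\top Qx_k+u_k^\top Ru_k)\le x_0^\top P^{-1}x_0$ for every scheduling sequence in $\Pset$.
\end{proposition}
\begin{proof}
With $w=0$, $a=-P^{-1}x_+$ and $c=-z$, inequality~\eqref{eq:slack2} gives $V(x)-V(x_+)-|z|^2\ge\eta|b|^2$. Dropping the term in $z$ gives~\eqref{eq:rate}, and summing over time gives the cost bound.
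\end{proof}

\begin{remark}[On optimality]\label{rem:opt}
In~\cite[Thm.~4]{VTA}, optimality of the cost is asserted for a feasible point that minimizes $\trace(P)$. We do not prove that assertion, and as printed it refers to a point that does not exist. Indeed, scaling all variables by $t\in(0,1)$ replaces $N$ by $tN+(1-t)\blkdiag(0,I_{n+m})\succ0$ and preserves the other constraints. The examples of~\cite{VTA} maximize $\trace(P)$ instead. Proposition~\ref{pr:qp} holds at every feasible point.
\end{remark}

\subsection{Generalized $\mc H_2$-norm}

Let $x_0=0$, let the scheduling sequence be deterministic, and let $w$ be zero-mean white noise with identity covariance. The squared generalized $\mc H_2$-norm of~\eqref{eq:gen} is $\limsup_{h\to\infty}\frac1h\sum_{k=0}^h\mathbb E|z_k|^2$.

\begin{proposition}[Generalized $\mc H_2$ bound]\label{pr:h2}
Let $\gamma>0$. Suppose that~\eqref{eq:LMI} holds with the upper left block $P_0$ of $W$ in~\eqref{eq:W} replaced by $P_0-\blkdiag(I_n,0)$. Suppose also that a symmetric $S$ satisfies\footnote{The lower right block is printed as $P_0$ in~\cite[Thm.~5]{VTA}; the dimensions require $P$. The further constraint $P\succ I_n$ stated there is not needed here.}
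\begin{equation}\label{eq:H2}
\begin{bmatrix}S&R^{\frac12}\mc Y\col(I_n,\,p\otimes I_n)\\(*)^\top&P\end{bmatrix}\succ0\quad\text{for all }p\in\Pset,\qquad \trace(QP)+\trace(S)<\gamma^2 .
\end{equation}
Then~\eqref{eq:cl} is exponentially stable, and the generalized $\mc H_2$-norm of~\eqref{eq:gen} is less than $\gamma$.
\end{proposition}
\begin{proof}
Omit the argument $p$. By~\eqref{eq:next}, inequality~\eqref{eq:slack} now reads
\[
a^\top Pa-|a|^2+2a^\top\Acl Pb+b^\top Pb\ge\eta(|a|^2+|b|^2)\qquad\text{for all }a,b\in\R^n.
\]
Dropping $-|a|^2$ gives~\eqref{eq:rate} as before. Taking $b=-\Acl^\top a$ gives $\Acl P\Acl^\top+I\preceq P$, so $\mathbb E\,x_kx_k^\top\preceq P$ for all $k$ by induction. The off-diagonal block in~\eqref{eq:H2} is $R^{\frac12}KP$. Evaluating~\eqref{eq:H2} at $\col(d,-K^\top R^{\frac12}d)$, for arbitrary $d\in\R^m$, gives $R^{\frac12}KPK^\top R^{\frac12}\preceq S$. Hence $\mathbb E|z_k|^2\le\trace(QP)+\trace(S)<\gamma^2$ for all $k$.
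\end{proof}

\subsection{$\ell_2$-gain}

\begin{proposition}[$\ell_2$-gain bound]\label{pr:l2}
Let $\gamma>0$, and suppose that~\eqref{eq:LMI} holds with
\[
W=\begin{bmatrix}P_0&(*)^\top&(*)^\top&0\\\mc X_+F_Q&P_0&0&(*)^\top\\\mc C&0&\gamma I_{n+m}&0\\0&[I_n\ \,0]&0&\gamma I_n\end{bmatrix}.
\]
Then~\eqref{eq:cl} is exponentially stable, and the $\ell_2$-gain of~\eqref{eq:gen} from $w$ to $z$, with $x_0=0$, is less than $\gamma$.
\end{proposition}
\begin{proof}
With $a=-P^{-1}x_+$ and $c=\col(-z/\gamma,\,w)$, inequality~\eqref{eq:slack2} gives
\[
V(x)-V(x_+)-\gamma^{-1}|z|^2+\gamma|w|^2\ge\eta(|b|^2+|w|^2).
\]
For $w=0$ this implies~\eqref{eq:rate}. Summing over time from $x_0=0$ gives $\sum_k|z_k|^2\le\gamma(\gamma-\eta)\sum_k|w_k|^2$.
\end{proof}

\section{Noisy state measurements}\label{s:noise}

Suppose now that the recorded states contain measurement errors. Form $\tilde{\mc G}$ and $Z_+$ from the recorded values in the same way as $\mc G$ and $X_+$, and define the residual $R_-=\Theta\tilde{\mc G}-Z_+$. As in~\cite[Assumption~1]{VTA}, which follows~\cite{DT}, assume that for some $\epsilon>0$,
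\begin{equation}\label{eq:snr}
R_-R_-^\top\preceq\epsilon\,Z_+Z_+^\top .
\end{equation}

\begin{proposition}[Stabilizing synthesis from noisy data]\label{pr:noise}
Let $\Pset$ be compact, assume~\eqref{eq:snr}, and let $\alpha\ge\epsilon+2\sqrt\epsilon$. Suppose that $P\succ0$, that~\eqref{eq:E} holds with $\tilde{\mc G}$ in place of $\mc G$, and that $F(p)$ from~\eqref{eq:F} satisfies
\begin{equation}\label{eq:noise}
\begin{bmatrix}P-\alpha Z_+Z_+^\top&Z_+F(p)\\(*)^\top&P\end{bmatrix}\succ0,\qquad
\begin{bmatrix}I_T&F(p)\\(*)^\top&P\end{bmatrix}\succ0\qquad\text{for all }p\in\Pset .
\end{equation}
Then the gains~\eqref{eq:K} make~\eqref{eq:cl} exponentially stable.
\end{proposition}
\begin{proof}
Put $\sigma=\sqrt\epsilon$ and $\kappa=2\sigma+\sigma^2\le\alpha$. Fix $p$ and $x$, and let $x_+=\Acl(p)x$, $a=-P^{-1}x_+$ and $b=P^{-1}x/(1+\sigma)$. Step~1, with $\Theta\tilde{\mc G}=Z_++R_-$ in place of~\eqref{eq:data}, gives $x_+=(1+\sigma)(Z_++R_-)F(p)b$.

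Write $\tau=|Z_+^\top a|$ and $\beta=(b^\top Pb)^{1/2}$. By~\eqref{eq:snr}, $|R_-^\top a|\le\sigma\tau$. The second inequality in~\eqref{eq:noise}, evaluated at $\col(-F(p)b,\,b)$, gives $|F(p)b|\le\beta$. Let $\varphi$ be the value at $\col(a,b)$ of the first quadratic form in~\eqref{eq:noise}. By compactness, $\varphi\ge\eta|b|^2$ for some $\eta>0$ independent of $p$ and $x$. Since $V(x)-V(x_+)=a^\top Pa+2a^\top x_++(1+\sigma)^2\beta^2$, the Cauchy--Schwarz inequality gives
\[
V(x)-V(x_+)-\varphi=\alpha\tau^2+2a^\top\big(\sigma Z_++(1+\sigma)R_-\big)F(p)b+\kappa\beta^2\ \ge\ \kappa(\tau-\beta)^2\ \ge\ 0 .
\]
Thus~\eqref{eq:rate} holds with $\eta/(1+\sigma)^2$ in place of $\eta$.
\end{proof}

This contains~\cite[Thm.~7]{VTA}. Its hypothesis $\epsilon<\alpha^2/(4+2\alpha)$, together with $2\sqrt\epsilon\le\alpha/2+2\epsilon/\alpha$, implies $\epsilon+2\sqrt\epsilon<\alpha$. The slightly better threshold used here also results from optimizing the free parameter in Young's inequality in the original proof.

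\section{Example with rank-deficient data}\label{s:example}

The program can be feasible when $\mc G$ does not have full row rank. Take $n=m=s=1$, $\Pset=[-1,1]$, and the unstable plant $A(p)=2+p$, $B(p)=\frac32+p$. Starting from $x_1^{\rm d}=1$, apply $u^{\rm d}_k=-x^{\rm d}_k$ for two steps, with $p_1^{\rm d}=1$ and $p_2^{\rm d}=-1$. The data and our choice of $\mc F$ and $F_Q$ are
\[
\mc G=\begin{bmatrix}1&\frac12\\[2pt]1&-\frac12\\[2pt]-1&-\frac12\\[2pt]-1&\frac12\end{bmatrix},\qquad
X_+=\begin{bmatrix}\frac12&\frac14\end{bmatrix},\qquad
\mc F=\begin{bmatrix}\frac12&\frac12&0\\[2pt]1&-1&0\end{bmatrix},\qquad
F_Q=\begin{bmatrix}\frac12&\frac12\\[2pt]1&-1\\0&0\\0&0\end{bmatrix}.
\]
Then~\eqref{eq:F} holds, and~\eqref{eq:E} holds with $P=1$, $Y_0=-1$ and $\bar Y=0$. For $\Xi=\frac14\blkdiag(I_2,-I_2)$ we obtain
\[
N=\tfrac14\blkdiag\Big(I_2,\begin{bmatrix}3&2\\2&3\end{bmatrix}\Big)\succ0,\qquad \Pi(p)=\tfrac14(1-p^2)I_2\succeq0 .
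\]
Theorem~\ref{th:main} therefore certifies the feedback $u=-x$, although $\mc G$ has rank $2$ and the original statement requires rank $4$.

\section{Conclusion}\label{s:conclusion}

For affine LPV systems and noise-free data, the synthesis theorem of Verhoek, T\'oth and Abbas follows from two identities for a single transition: \eqref{eq:next} recovers the next state from the data, and~\eqref{eq:slack} writes the Lyapunov decrease as a sum of constraint slacks. No rank condition enters. Small changes to the test vector give the three performance bounds and, under a signal-to-noise bound on a compact scheduling set, the noisy-data result. All of these statements concern what a feasible point guarantees. We have not studied when the programs are feasible.

\end{document}
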